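\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\ErRe}{Erd\H{o}s-R\'enyi }

\begin{document}
\title{Computational Limits of Multilayer Erd\H{o}s-R\'enyi Graph Alignment via Partite Planted Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alignment of two $n$-vertex networks, each made of polynomially many \ErRe layers, with one planted matching shared by all layers.
With $T$ layers and weak edge correlation $\rho$, exhaustive search recovers the matching when $nT\rho^2\geq C\log n$.
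Comparing edges one pair at a time recovers it when $T\rho^2\geq C\log n$.
Assuming the partite planted clique hypothesis for $4$-uniform hypergraphs, we prove that the second condition is optimal for polynomial time, up to logarithmic factors.
This holds for $T\geq n^2$ at edge density $1/2$, and at other densities when $T$ is a large enough polynomial in $n$ and the inverse density.
With fewer layers of density $1/2$, we prove hardness for $nT\rho^2=o(\sqrt T/\log^2 n)$, so polylogarithmically many layers already create a statistical-computational gap.
For $\log^2n\leq T\leq n^{2/3}$, the partite planted clique hypothesis for graphs suffices.
That hypothesis also gives a gap for a single layer when the graphs share between $n^{\Omega(1)}$ and $o(n/\log^3 n)$ vertices.
We obtain no gap for a single layer in which all vertices are shared.
\end{abstract}

The estimators that attain the information theoretic limits of graph alignment search over exponentially many matchings.
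Cullina, Kiyavash, Mittal, and Poor suggested a reason why such a search may be unavoidable \cite{CKMP}.
A planted alignment of two $n$-vertex graphs is a dense $n$-vertex subgraph of their $n^2$-vertex tensor product, and the square root is the critical size in the planted clique problem.
They also identified two obstacles to the analogy: the dense subgraph must be a matching, and the edges of the product are dependent.

We turn the analogy into a reduction.
The first obstacle disappears, because the tensor product of two partite cliques can be read as a perfect matching.
The cost of the second depends on the number of layers, or snapshots, in which the networks are observed.
With enough layers the cost is only logarithmic.
The reduction then locates the computational threshold, nearly a factor of $n$ above the signal strength that suffices for exhaustive search.

\subsection{Related work}
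Pedarsani and Grossglauser introduced the correlated \ErRe model \cite{PG}.
Its statistical limits were determined in a series of works \cite{CK,CKMP,WXY,DD,Du}.
Shirani, Garg, and Erkip studied graphs with labeled edges, which include multilayer graphs \cite{SGE}.
Statistical limits for partially overlapping vertex sets appear in \cite{KYG,HSY,HY}.

For one layer, the known polynomial time algorithms need constant correlation \cite{MWXY,DL}.
Ding, Du, and Li proved that low-degree polynomials fail at detection when the correlation vanishes \cite{DDL}.
Li derived hardness of partial recovery from a form of the low-degree conjecture \cite{Li}.
These lower bounds restrict the algorithm, or assume that the restriction is harmless.
Ours apply to every polynomial time algorithm, under a hypothesis about a different problem.

O'Donnell, Wright, Wu, and Zhou reduced random 3XOR to robust isomorphism of structured graphs \cite{OWWZ}.
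Hardness of detecting a known random subgraph has been studied as a cryptographic assumption \cite{ABIKN,BJRZ}.
For one layer and $o(\sqrt n)$ shared vertices, masking a partite planted clique by a known graph is an immediate reduction, and we claim no novelty in that corner.

Our hypotheses are those of Brennan and Bresler \cite{BB}.
We borrow three devices from that line of work \cite{MW,BBH,BB}: converting bits to Gaussians, completing the covariance after a linear map, and planting diagonal entries.
The permutation in Lemma~\ref{lem:product} is a two-round Feistel network \cite{LR}.

\section{Model}
\subsection{Notation}
Write $[n]=\{0,\ldots,n-1\}$.
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
Distances between laws are in total variation.

As in \cite{CKMP}, a matching $\mu$ between two vertex sets lifts to a matching $\ell(\mu)$ between vertex pairs.
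It contains $(\{u,v\},\{i,j\})$ whenever $(u,i)$ and $(v,j)$ are distinct elements of $\mu$.

Algorithms are randomized and are given all parameters.
As is customary for reductions involving Gaussians, real arithmetic and Gaussian sampling take unit time.

\subsection{Correlated graphs}
Two networks each have $n$ vertices and $T$ layers.
Their edge densities are $q_a,q_b\in[q,1-q]$.
Let $A^t$ and $B^t$ be the adjacency matrices of layer $t$, with zero diagonal and with the other entries standardized to mean zero and variance one.
The networks are \emph{balanced} if $q_a=q_b=q=1/2$, in which case these entries are $\pm1$.

\begin{definition}
Under $\cP_\rho$, a matching $\mu$ of size $K$ between the vertex sets is drawn uniformly.
For every layer $t$ and every $(e,f)\in\ell(\mu)$, the entries $A^t_e$ and $B^t_f$ have correlation $\rho$.
Given $\mu$, these pairs and all remaining entries are mutually independent.
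\end{definition}

Under $\cP_0$ the networks are independent.
The usual correlated \ErRe model has $K=n$ and $T=1$.
Throughout, we consider sequences of parameters with $n\to\infty$ and
\begin{equation}\label{standing}
 n,K\text{ powers of }4,\qquad n^{\Omega(1)}\leq K\leq n,\qquad T\leq n^{O(1)},\qquad 0\leq\rho\leq q.
\end{equation}

\subsection{Estimating a planted alignment}
The \emph{advantage} of a test between two laws is the absolute difference of its acceptance probabilities.

\begin{definition}
Alignment is \emph{hard} if both of the following hold.
\begin{enumerate}
\item Every polynomial time test between $\cP_\rho$ and $\cP_0$ has advantage $o(1)$.
\item For every fixed $\delta>0$, every polynomial time estimator that returns a matching $\hat\mu$ of size at most $K$ satisfies $\Pr[|\hat\mu\cap\mu|\geq\delta K]=o(1)$ under $\cP_\rho$.
\end{enumerate}
\end{definition}
In particular, hardness excludes exact recovery and the error-free partial recovery of \cite{CKMP}.

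\subsection{Planted cliques}
Split $kQ$ vertices into $k$ known parts of size $Q$.
Under the null law, every $r$-subset of the vertices is a hyperedge independently with probability $1/2$.
Under the planted law, we also choose one uniform vertex from each part and add all hyperedges among the chosen vertices.

\begin{definition}[\cite{BB}]
The hypothesis $\PC_r$ states that whenever $k=o(Q)$, every test between these laws that runs in time polynomial in $kQ$ has advantage $o(1)$.
\end{definition}
The condition $k=o(Q)$ puts the clique size below the square root of the number of vertices.
Both $\PC_2$ and $\PC_4$ are unproved conjectures, and our reductions need their partite form.

\subsection{Results}
\begin{theorem}[Achievability]\label{thm:ach}
There is a constant $C$ such that $\mu$ can be recovered exactly, with probability $1-o(1)$,
\begin{enumerate}
\item[(a)] by exhaustive search, if $KT\rho^2\geq C\log n$;
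\item[(b)] in polynomial time, if $T\rho^2\geq C\log n$.
\end{enumerate}
\end{theorem}
These standard bounds are proved in Section~\ref{sec:ach}.
They are the benchmarks for our main result.

\begin{theorem}[Converse]\label{thm:main}
Assume $\PC_4$.
There is an absolute constant $C_0$ such that alignment is hard in each of the following cases.
\begin{enumerate}
\item[(a)] The networks are balanced and
\begin{equation}\label{range}
 K^2T\rho^2=o\left(\frac{\min(K^2,\,n\sqrt T)}{\log^2 n}\right).
\end{equation}
\item[(b)] The densities are arbitrary, $T\geq(n/q)^{C_0}$, and $T\rho^2=o(1/\log^2n)$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:conv}.
In case (b), and in case (a) with $T\geq K^4/n^2$, the converse matches Theorem~\ref{thm:ach}(b) up to logarithmic factors.
The computational threshold is then $T\rho^2\approx1$, while exhaustive search needs only $T\rho^2\approx1/K$.
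Case (b) includes layers of constant average degree.

\begin{theorem}[Converse from graph cliques]\label{thm:graph}
Assume $\PC_2$.
Suppose that the networks are balanced, that \eqref{range} holds, and that either
\begin{enumerate}
\item[(a)] $T=O(1)$, or
\item[(b)] $K=n$ and $\log^2n\leq T=O(n^{2/3})$.
\end{enumerate}
Then alignment is hard.
\end{theorem}
The proof is in Section~\ref{sec:graph}.
For $K=n$, the range \eqref{range} meets that of Theorem~\ref{thm:ach}(a) once $T/\log^6n\to\infty$.
For $T=1$, it does so once $K=o(n/\log^3n)$.
For $K=n$ and $T=1$ the ranges do not meet, so we fall short of a gap in the original model.
We also do not claim that \eqref{range} is tight when $T<K^4/n^2$.

\subsection{Product graphs}
The product of the two networks has vertices $(u,i)$ and edge weights
\[
 T^{-1/2}\sum_t A^t_{uv}B^t_{ij}.
\]
Under $\cP_0$ the weights have mean zero and variance one.
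Under $\cP_\rho$ the weights inside $\mu$ have mean $\rho\sqrt T$.
For $K=n$ there are about $n^4$ weights, determined by about $n^2T$ bits.
This suggests why the comparison with independent weights becomes tight at $T=n^2$.

\subsection{Proof outline}
We may relabel both networks at random at the end of a reduction.
The planted matching can therefore come from a very small family, provided that the noise does not reveal the family.

Lemma~\ref{lem:product} uses permutations whose matrices are tensor products of two clique indicators.
It converts a $4$-uniform hypergraph into a product graph with independent Gaussian weights and a planted perfect matching.
We then draw the first network ourselves and obtain the second by applying the weight matrix to it.
When there are few layers, we move vertices in blocks, so that the edges between two blocks serve as additional layers.

With a graph clique, the permutation matrix has to be linear in the clique indicator.
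We use affine maps of a finite field within each block.
This produces all of the correlation except the part carried by block averages.
A second moment calculation shows that the missing part is undetectable once the blocks are hidden.

\section{Achievability}\label{sec:ach}
\begin{lemma}\label{lem:conc}
Fix $\mu$.
Let $S$ be a signed sum of at most $M$ products $A^t_eB^t_f$ in which each entry occurs at most twice.
For $0<\eta\leq1$,
\[
 \Pr[|S-\E S|\geq\eta\rho M]\leq C\exp(-c\eta^2\rho^2M)
\]
under both $\cP_\rho$ and $\cP_0$.
\end{lemma}
\begin{proof}
The dependency graph of the products has bounded degree, so they split into boundedly many classes of independent terms.
Each term is bounded by $1/q$ and has second moment at most $1+\rho/q\leq2$.
Apply Bernstein's inequality to each class and use $\rho\leq q$.
\end{proof}

Define the score of a matching $\nu$ as $\sum_t\sum_{(e,f)\in\ell(\nu)}A^t_eB^t_f$.

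\begin{proof}[Proof of Theorem~\ref{thm:ach}]
For (a), maximize the score over matchings of size $K$.
At most $n^{3d}$ such matchings $\nu$ have $|\nu\setminus\mu|=d$.
For each of them,
\[
 M:=|\ell(\mu)\setminus\ell(\nu)|\geq\binom K2-\binom{K-d}2-\frac d2\geq\frac{d(K-2)}2,
\]
where $d/2$ accounts for transpositions.
The score of $\mu$ minus that of $\nu$ has $2MT$ terms and mean $\rho MT$.
By Lemma~\ref{lem:conc}, it is nonpositive with probability at most $Ce^{-cdKT\rho^2}$.
A union bound finishes (a).

For (b), accept $(e,f)$ if $\sum_tA^t_eB^t_f\geq\rho T/2$.
By Lemma~\ref{lem:conc} and a union bound, the accepted set is $\ell(\mu)$ with probability $1-o(1)$.
The partner of a matched vertex $u$ is the common endpoint of the partners of two pairs containing $u$.
\end{proof}

\section{Converse}\label{sec:conv}
\subsection{Simulations}
A \emph{simulation} of $\cP_\rho$ is a polynomial time map on clique instances with $k=o(Q)$ and $kQ=n^{\Theta(1)}$.
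It must send the null law to within $o(1)$ of $\cP_0$, and the planted law to within $o(1)$ of $\cP_\rho$.

\begin{lemma}\label{lem:sim}
Assume $\PC_r$.
Suppose that $r$-uniform instances admit a simulation of $\cP_{\rho'}$ with $2T$ layers, where $\rho\leq\rho'\leq q$ and $K^2T\rho'^2\to\infty$.
Then alignment with $T$ layers and correlation $\rho$ is hard.
\end{lemma}
\begin{proof}
In the first $T$ layers, resample each entry of $B$ from its marginal with probability $1-\rho/\rho'$.
This simulates $\cP_\rho$ and proves the claim about tests.

Now run an estimator on those layers and compute the score of $\hat\mu$ on the other $T$ layers.
The two groups of layers are independent given $\mu$.
Under the null law the score has mean zero.
Under the planted law, if $|\hat\mu\cap\mu|\geq\delta K$, its conditional mean is at least $\delta^2K^2T\rho'/3$.
Threshold at half of this value.
By Lemma~\ref{lem:conc}, the advantage is at least the success probability of the estimator minus $o(1)$.
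\end{proof}

Doubling $T$ preserves the hypotheses of Theorems~\ref{thm:main} and \ref{thm:graph}, so below we write $T$ for the number of simulated layers.
Set $\theta=c_0/\sqrt{\log n}$, where $c_0$ is a sufficiently small absolute constant.

\begin{lemma}[cf.\ \cite{MW,BBH,BB}]\label{lem:gauss}
The following operations take polynomial time.
\begin{enumerate}
\item[(a)] Mapping a fair bit to $\cN(0,1)$ and the constant bit $1$ to $\cN(\theta,1)$, with error at most $n^{-10}$.
\item[(b)] Given a linear map $\Phi$ with $\|\Phi\|\leq\Lambda$, mapping $\cN(v,I)$ to $\cN(\Phi v/\Lambda,I)$ without knowing $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi_s$ be the density of $\cN(s,1)$.
On input $1$, sample from $\varphi_\theta$.
On input $0$, sample from the density proportional to $(2\varphi_0-\varphi_\theta)_+$ by rejection from $\varphi_0$, giving up after $n$ trials.
Each trial succeeds with probability at least $1/2$.
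The negative part of $2\varphi_0-\varphi_\theta$ has mass at most $e^{-c/\theta^2}$, which proves (a).
For (b), apply $\Phi/\Lambda$ and add independent $\cN(0,I-\Phi\Phi^\top/\Lambda^2)$ noise.
\end{proof}

\begin{lemma}\label{lem:norm}
Let the $d_1\times d_2$ matrix $M$ be the image of a vector of independent fair signs under a linear map of norm $O(1)$, with matrices carrying the Frobenius norm.
Then $\|M\|\leq C(\sqrt{d_1}+\sqrt{d_2}+\sqrt{\log n})$ with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof}
For unit vectors $x,y$, Hoeffding's inequality gives $\Pr[|x^\top My|>s]\leq2e^{-cs^2}$.
Take a union bound over $1/4$-nets of sizes at most $9^{d_1}$ and $9^{d_2}$.
\end{proof}

When one of these norm bounds fails, a simulation returns an arbitrary output.
This will have probability $o(1)$.

Our balanced simulations all end with the same \emph{rounding} step.
Suppose that, given $A$, we have independent unit variance Gaussians indexed by the layers and vertex pairs of the second network.
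Suppose that their means are $\sigma A^t_e$ for $(e,f)\in\ell(\mu)$ and zero elsewhere, where $\sigma\leq1$ and $\mu$ is independent of $A$.
Take signs, and relabel the two networks by independent uniform permutations.
The result has law $\cP_{\rho'}$, where $\rho'=\Pr[|\cN(0,1)|\leq\sigma]\in[\sigma/2,\sigma]$.
If all means are zero, it has law $\cP_0$.

\subsection{Planting a matching}
\begin{lemma}\label{lem:product}
Let $N=m^2\leq n$ and let $\omega\leq\log n$ be a positive integer.
There is a polynomial time map from $4$-uniform instances with $k=4m$ and $Q=\omega m$ to arrays $(W_{ui,vj})_{u,i,v,j\in[N]}$ with the following laws, up to error $o(1)$.
Under the null law, the entries are independent $\cN(0,1)$.
Under the planted law, the clique determines a permutation $\pi$ of $[N]$, and given $\pi$ the entries are independent with
\[
 W_{ui,vj}\sim\cN\big(\gamma\,\mathbf 1[\pi(u)=i]\,\mathbf 1[\pi(v)=j],\,1\big),\qquad\gamma=\frac{\theta}{2\omega^2}.
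\]
\end{lemma}
\begin{proof}
Name $2m$ of the parts $F_b$ and $G_a$, for $a,b\in\Z_m$.
Merge the remaining parts into two pools $H_1,H_2$ of $m$ parts each.
Split $F_b$ into classes $(F_{b,s})_{s\in\Z_m}$ of size $\omega$, and split $G_a$ likewise.
The clique defines functions $f,g:\Z_m\to\Z_m$ by meeting the classes $F_{b,f(b)}$ and $G_{a,g(a)}$.

Identify $[N]$ with $\Z_m^2$ and put
\[
 \pi(a,b)=(a',b'),\qquad a'=a+f(b),\qquad b'=b+g(a').
\]
This is a bijection for every $f$ and $g$.
For arbitrary $u=(a,b)$ and $i=(a',b')$, define
\[
 F(u,i)=F_{b,\,a'-a},\qquad G(u,i)=G_{a',\,b'-b}.
\]
Then $\pi(u)=i$ exactly when the clique meets both classes.
Moreover, the two classes determine $(u,i)$.

Apply Lemma~\ref{lem:gauss}(a) to every hyperedge indicator.
There are at most $n^8$ of them.
To the index $(ui,vj)$ attach the four sets
\[
 F(u,i),\qquad F(v,j),\qquad G(u,i),\qquad G(v,j).
\]
If the first two coincide, replace the second by $H_1$.
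If the last two coincide, replace the fourth by $H_2$.
The four sets are now disjoint.
Sum the Gaussians over all hyperedges with one vertex in each set, and divide by the square root of the number of terms.

Under the planted law, this sum has mean $\theta$ times a product of four factors.
The factor of a set $S$ is the number of clique vertices in $S$ divided by $\sqrt{|S|}$.
For a class it is $\omega^{-1/2}$ if the class meets the clique, and zero otherwise.
For a pool it is $m/\sqrt{\omega m^2}=\omega^{-1/2}$.
The mean is therefore $\theta\omega^{-2}\mathbf 1[\pi(u)=i]\mathbf 1[\pi(v)=j]$.

The classes and pools partition the vertices, so two indices use either the same hyperedges or disjoint sets of hyperedges.
At most four indices use the same hyperedges, since the two $F$-classes and the two $G$-classes can each be ordered in at most two ways.
Our linear map thus has norm at most $2$.
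Lemma~\ref{lem:gauss}(b) completes the proof.
\end{proof}

\subsection{From the product to the networks}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $N$ be the largest power of $4$ with $N^2\leq\min(K^2,n\sqrt T)$.
Put $z=K/N$ and $r=n/K$.
Obtain $W$ from Lemma~\ref{lem:product}, with $\omega\to\infty$ slowly.
This makes $k=o(Q)$.

Draw the first network $A$ independently of $W$.
Label $K$ of its vertices by $[N]\times[z]$, and label the vertices of the second network by $[N]\times[r]\times[z]$.
The planted matching will be
\[
 \mu:(u,p)\mapsto(\pi(u),\,u\bmod r,\,p).
\]
Define a linear map, depending on $A$, by
\[
 \Phi(W)^t_{(i,a,p),(j,b,p')}=\sum_{\substack{u\equiv a,\ v\equiv b\\ (\mathrm{mod}\ r)}}W_{ui,vj}\,A^t_{(u,p),(v,p')}.
\]
Only the term with $u=\pi^{-1}(i)$ and $v=\pi^{-1}(j)$ can have nonzero mean.
Hence the mean is $\gamma A^t_e$ at $f$ when $(e,f)\in\ell(\mu)$, and zero elsewhere.

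The map $\Phi$ is a direct sum over $(i,a,j,b)$.
Each summand has $z^2T$ rows, indexed by $(t,p,p')$, and at most $\max(1,N/r)^2$ columns, indexed by $(u,v)$.
The inequality $N^2\leq n\sqrt T$ is equivalent to $N/r\leq z\sqrt T$.
Each edge variable of $A$ occurs at most twice in a summand.
Lemma~\ref{lem:norm} and a union bound give
\[
 \|\Phi\|\leq\Lambda:=Cz\sqrt{T\log n}
\]
with probability $1-o(1)$.

Apply Lemma~\ref{lem:gauss}(b), keep the entries above the diagonal, and round.
This simulates $\cP_{\rho'}$ with $\rho'\geq\gamma/(2\Lambda)$, so
\[
 K^2T\rho'^2\geq\frac{cN^2}{\omega^4\log^2n}.
\]
We have $N^2\geq\min(K^2,n\sqrt T)/16$.
By \eqref{range}, $\rho'\geq\rho$ if $\omega$ grows slowly enough.
Lemma~\ref{lem:sim} applies.
\end{proof}

Thresholding a Gaussian loses too much signal when the layers are sparse.
The next lemma replaces that step.
Let $p_0$ be the law of a standardized Bernoulli$(q_b)$ variable.

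\begin{lemma}\label{lem:sparse}
Let $T\geq(n/q)^{C_0}$ for a sufficiently large absolute constant $C_0$.
Let $b_1,\ldots,b_T\in\R^D$ satisfy $D\leq n^2$, $\|b_t\|^2\leq n^2/(qT)$, and $\sum_tb_tb_t^\top\preceq I/2$.
There is a polynomial time map that, for every $v$ with $\|v\|\leq1$, sends $\cN(v,I_D)$ to within $n^{-3}$ of the law
\[
 \prod_{t=1}^Tp_0(\xi_t)(1+\xi_tb_t^\top v).
\]
The map does not depend on $v$.
\end{lemma}
Appendix~\ref{app:sparse} proves this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use Lemma~\ref{lem:product} with $N=K$ and $\omega\to\infty$ slowly.
Draw $A$, and let $b_t$ list the entries $A^t_{uv}/(2\sqrt T)$ for $u<v$ in $[K]$.
Then $\E\|\sum_tb_tb_t^\top-I/4\|_F^2\leq n^4/(qT)=o(1)$.
The hypotheses of Lemma~\ref{lem:sparse} thus hold with probability $1-o(1)$.

For each $i<j$ in $[K]$, form the vector with coordinates $(W_{ui,vj}+W_{vi,uj})/\sqrt2$, $u<v$.
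Given $\pi$, these vectors are independent and have identity covariance.
The planted mean is $\gamma/\sqrt2$ at the coordinate $e=\pi^{-1}(\{i,j\})$, and zero elsewhere.
Lemma~\ref{lem:sparse} converts the vector to $(B^t_{ij})_t$, with law within $n^{-3}$ of
\[
 \prod_tp_0(\xi_t)(1+\rho'\xi_tA^t_e),\qquad\rho'=\frac{\gamma}{2\sqrt{2T}}.
\]
This is the conditional law of entries having correlation $\rho'$ with $(A^t_e)_t$.
Under the null law the same formula holds with $\rho'=0$.

Fill in the rest of $B$ independently and relabel both networks.
The total error is $o(1)$, and $T\rho'^2\geq c/(\omega^4\log n)$.
Lemma~\ref{lem:sim} applies when $\omega$ grows slowly enough.
\end{proof}

\section{Converse from graph cliques}\label{sec:graph}
\subsection{Translations}
\begin{lemma}\label{lem:matrix}
Let $k=o(Q)$, let $4$ divide $Q$, and let $kQ\leq n^2$.
A graph instance with $k$ parts of size $Q/4$ can be mapped in polynomial time, with error $o(1)$, to a $kQ\times kQ$ matrix $W$ of independent unit variance Gaussians.
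Its mean is zero under the null law.
Under the planted law its conditional mean is $\theta xx^\top/\sqrt2$, where $x$ is the indicator of one position in each of $k$ groups of size $Q$.
\end{lemma}
\begin{proof}
Draw a fair diagonal bit for each of the $kQ$ positions.
With probability $1-o(1)$, every group has at least $Q/4$ ones.
Place the vertices of each part uniformly among the positions of its group whose bit is one.
Copy their edges, and fill all other pairs with fresh fair bits.

Under the null law, all bits are fair and independent, up to the failure event.
Under the planted law, each planted position is uniform among the ones in its group.
Compare this with the law in which $x$ is uniform and its diagonal bits are forced to one.
The two laws agree conditionally on the diagonal.
The density of the latter diagonal with respect to fair bits is $\prod_a(2d_a/Q)$, where $d_a$ counts the ones in group $a$.
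Its second moment is $(1+1/Q)^k=1+o(1)$, so the laws are within $o(1)$.

Apply Lemma~\ref{lem:gauss}(a), and then Lemma~\ref{lem:gauss}(b) to the map that copies each off-diagonal entry to both ordered positions.
\end{proof}

Both cases of Theorem~\ref{thm:graph} use a map of the form
\begin{equation}\label{phi}
 \Phi(W)^t=\sum_{a,g}\sum_{b,h}W_{ag,bh}\,R_{ag}A^tR_{bh}^\top,
\end{equation}
where $a,b$ index groups and $g,h$ index positions.
Note that $\Phi(xx^\top)^t=RA^tR^\top$ for $R=\sum x_{ag}R_{ag}$.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(a)]
Let $\omega\to\infty$ slowly through powers of $2$.
Put $k=\min(K,\sqrt n)/\omega$, $Q=n/k$, and $z=K/k$.
Split the second vertex set into $k$ copies of the additive group of $\F_Q$.
Split $K$ vertices of the first network into $k$ blocks, each identified with a $z$-subset of $\F_Q$.
Let $R_{ag}$ send $u$ in block $a$ to $u+g$ in copy $a$.
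Then $R$ is the matrix of a matching of size $K$.

For each layer and pair of blocks, \eqref{phi} is a convolution on $\F_Q^2$.
Its singular values are absolute values of signed sums of the $z^2$ entries of a block of $A^t$.
Hoeffding's inequality and a union bound give $\|\Phi\|\leq Cz\sqrt{T\log n}$ with probability $1-o(1)$.
Lemmas~\ref{lem:matrix} and \ref{lem:gauss}(b), followed by rounding, give a simulation with $K^2T\rho'^2\geq ck^2/\log^2n$.
Since $T=O(1)$, this covers \eqref{range} when $\omega$ grows slowly enough.
\end{proof}

\subsection{Affine maps and hidden blocks}
For a partition $\tau$ of $[n]$ into blocks of size $m$, let $J_\tau$ be the projection that averages within blocks.
Let $J_0$ average over all of $[n]$, and put $H_\tau=I-J_\tau+J_0$.
In this subsection and Appendix~\ref{app:hide}, we give each $A^t$ independent uniform diagonal entries $\pm\sqrt2$.
They are discarded at the end.

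\begin{lemma}\label{lem:hide}
Suppose that $m\to\infty$, $m^2\leq n$, $m$ divides $n$, and $nT\sigma^2=o(m)$.
Let $A$ be balanced and let $\tau$ be uniform and independent of $A$.
Given $(A,\tau)$, let $(Y^t_{uv})_{t,\,u<v}$ be independent unit variance Gaussians with means $\sigma(H_\tau A^tH_\tau)_{uv}$.
Then $(A,Y)$ is within $o(1)$ of the law in which the means are $(1-\beta)^2\sigma A^t_{uv}$, where $\beta=(n/m-1)/(n-1)$.
\end{lemma}
Appendix~\ref{app:hide} proves this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(b)]
Let $L$ be the largest power of $2$ not exceeding $\min(\sqrt T,n^{1/3}/4)$, so that $L=\Theta(\sqrt T)$.
Put $\omega=\sqrt{\log n}$ and choose a power of two $m$ with $\omega n/L\leq m^2<4\omega n/L$.
Set $k=n/m$ and $Q=Lm$.
For large $n$ we have $L<m$, $m^2\leq n$, and $\omega\leq Q/k<4\omega$.

Fix a partition $\tau$ into $k$ copies of $\F_m$, and fix a set of $L$ nonzero multipliers in $\F_m$.
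Identify each position $g$ with a pair $(\alpha,s)$, where $\alpha$ is one of these multipliers and $s\in\F_m$.
Let $P_{ag}$ act as $u\mapsto\alpha u+s$ on block $a$ and vanish elsewhere.
Let $J_a$ average on block $a$ and vanish elsewhere.
Use \eqref{phi} with
\[
 R_{ag}=(P_{ag}-J_a)+J_0/k.
\]
Then $R=\Pi H_\tau$, where $\Pi=\sum x_{ag}P_{ag}$ is a permutation matrix.

We claim that $\|\Phi\|\leq Cm\sqrt T$ with probability $1-o(1)$.
Expand the two factors $R_{ag}$ and $R_{bh}$ in \eqref{phi}.
Let $(\chi_\xi)_{\xi\in\F_m}$ be the additive characters, scaled to unit length.
They are real, and $P_{ag}^\top\chi_\xi=\sqrt m\,\chi_\xi(s)\chi_{\alpha\xi}$ on block $a$.

Consider first the term with no factor $J_0$, on the block pair $(a,b)$.
Its Fourier coefficient at $(\xi,\eta)$ vanishes if $\xi\eta=0$.
Otherwise it equals
\[
 m\sum_{\alpha,\alpha'}\widehat W_{\alpha\alpha'}(\xi,\eta)\;\chi_{\alpha\xi}^\top A^t_{ab}\,\chi_{\alpha'\eta},
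\]
where $\widehat W$ is the orthonormal Fourier transform of this block of $W$ in the two translations.
The term is thus $m$ times a direct sum of $T\times L^2$ matrices.
The matrices $\chi_{\alpha\xi}\chi_{\alpha'\eta}^\top$ are orthonormal as $(\alpha,\alpha')$ varies.
Lemma~\ref{lem:norm} therefore bounds this term by $Cm\sqrt T$.

A term with one factor $J_0$ first maps $W$ to $(k^{-1}\sum_{b,h}W_{ag,bh})_{a,g}$, or to the analogous column sums.
That map has norm $\sqrt{Q/k}$.
The same Fourier calculation in one variable bounds the remaining map by $C\sqrt{mT}$.
The term with two factors $J_0$ has norm at most $C(Q/k)\sqrt T$.
Since $Q/k\leq m$, the claim follows.

Lemmas~\ref{lem:matrix} and \ref{lem:gauss}(b) now give independent Gaussians above the diagonal.
Their null means are zero, and their planted means are the entries of $\sigma\Pi H_\tau A^tH_\tau\Pi^\top$, where $\sigma=c\theta/(m\sqrt T)$.
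Thus
\[
 nT\sigma^2=\Theta(L/\log^{3/2}n)=o(m).
\]

Undo $\Pi$ for the analysis.
Independent uniform relabelings of the two networks are equivalent to a common uniform relabeling followed by an independent uniform relabeling of the second network.
The common relabeling makes $\tau$ uniform and independent of $A$, so Lemma~\ref{lem:hide} applies.
Rounding gives a simulation with $nT\rho'^2=\Theta(\sqrt T/\log^{3/2}n)$.
This covers \eqref{range}, and Lemma~\ref{lem:sim} completes the proof.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
The map imitates Gaussian conditioning, one layer at a time.
Let $V_1$ be the input and put $\Sigma_t=I-\sum_{s<t}b_sb_s^\top$.
At step $t$, draw $\xi_t$ from
\[
 p_0(\xi)(1+\xi b_t^\top\Sigma_t^{-1}V_t)
\]
and set $V_{t+1}=V_t-\xi_tb_t$.
If the displayed weights are not both nonnegative, use $p_0$ instead.

We compare the joint law of $(V_1,\xi)$ with an ideal law.
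Under the ideal law, $\xi$ has the desired product distribution, $V_{T+1}\sim\cN(\Sigma_{T+1}v,\Sigma_{T+1})$ is independent of $\xi$, and $V_t=V_{t+1}+\xi_tb_t$.
Let $\phi_t$ be the density of $\cN(\Sigma_tv,\Sigma_t)$.
As long as the fallback rule is unused, the logarithm of the actual density divided by the ideal density is $\sum_t\Lambda_t$, where
\[
 \Lambda_t=\log\frac{\phi_t(V_t)}{\phi_{t+1}(V_{t+1})}+\log\frac{1+\xi_tb_t^\top\Sigma_t^{-1}V_t}{1+\xi_tb_t^\top v}.
\]
Put $y=b_t^\top\Sigma_{t+1}^{-1}V_{t+1}$, $h=b_t^\top\Sigma_{t+1}^{-1}b_t$, $w=b_t^\top v$, and $\xi=\xi_t$.
The rank-one inverse and determinant formulas give
\begin{align*}
 \Lambda_t={}&-\xi y-\frac{\xi^2h}2+\frac{(y+\xi h)^2}{2(1+h)}+\xi w-\frac{w^2}2-\frac{\log(1+h)}2\\
 &+\log\left(1+\xi\,\frac{y+\xi h}{1+h}\right)-\log(1+\xi w).
\end{align*}

Let $M$ stand for $(n/q)^{O(1)}$, with an absolute exponent that may change from line to line.
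Under the ideal law, $\|\E V_t\|\leq1$ and each centered coordinate of $V_t$ is sub-Gaussian with variance proxy $O(1/q)$.
Hence $\E\|V_t\|^4\leq M$, and $\max_t\|V_t\|\leq M$ except with probability $e^{-n}$.
On this event, $|y|+|w|\leq M/\sqrt T$ and $h\leq M/T$.
For large $C_0$ the fallback rule is then unused, and Taylor expansion gives
\[
 \Lambda_t=\tfrac12(\xi_t^2-1)(h-y^2+w^2)+O(MT^{-3/2}).
\]

Under the ideal law, $\xi_t$ is independent of $(V_{T+1},\xi_{t+1},\ldots,\xi_T)$, which determines $y$.
Also $|\E\xi_t^2-1|\leq M/\sqrt T$.
After conditional centering, the leading terms are reverse martingale differences with second moments at most $M/T^2$.
Their centering terms have expected absolute value at most $MT^{-3/2}$ each.
The sum of the leading terms therefore has expected absolute value at most $M/\sqrt T$.
Since $(1-x)_+\leq|\log x|$, the two laws are within $M/\sqrt T+e^{-n}$.
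This is at most $n^{-3}$ for large $C_0$. \qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
\subsection{Overlap of two partitions}
Let $\tau,\tau'$ be independent uniform partitions into $k=n/m$ labeled blocks of size $m$.
Let $M_{ab}$ be the size of the intersection of block $a$ of $\tau$ with block $b$ of $\tau'$.
Define
\[
 X=\sum_{a,b}M_{ab}(M_{ab}-1),\qquad X_3=\sum_{a,b}M_{ab}(M_{ab}-1)(M_{ab}-2),\qquad F=X-\E X.
\]
Then $\E X=n(m-1)^2/(n-1)\leq m^2$.

\begin{lemma}\label{lem:overlap}
If $m^2\leq n$ and $0\leq u\leq c/m$, then $\log\E e^{uF}\leq Cu^2m^2$.
\end{lemma}
\begin{proof}
Fix $\tau$.
We first show that $\E e^{X_3/m^2}\leq C$.
For integers $0\leq s\leq m$,
\[
 e^{s(s-1)(s-2)/m^2}\leq1+\sum_{j=3}^m\binom sj\frac{j^3e^j}{m^2},
\]
as the term $j=s$ shows.
Any $r$ distinct vertices fall in prescribed blocks of $\tau'$ with probability at most $m^r(n-r)!/n!\leq(em/n)^r$.
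Expanding the product over the $k^2$ intersections gives
\[
 \E e^{X_3/m^2}\leq\bigg(1+\sum_{j=3}^m\binom mj\Big(\frac{em}n\Big)^j\frac{j^3e^j}{m^2}\bigg)^{k^2}\leq e^{Cm^2/n}\leq C.
\]

Next we use Chatterjee's exchangeable pair method \cite{Cha}.
Swap the $\tau'$-labels of two independent uniform vertices, and let $F'$ be the new value of $F$.
For a fixed pair of vertices, the indicator $Z$ that they share a block changes in conditional expectation by
\[
 \frac4{n^2}\big((m-1-Z)-(n-2)Z\big)=-\frac{4(n-1)}{n^2}(Z-\E Z).
\]
Thus $\E[F'-F\mid\tau']=-4(n-1)F/n^2$.

If the chosen vertices lie in the intersections $(a,b)$ and $(a',b')$, then $F'-F$ is either zero or
\[
 2\big(M_{ab'}+M_{a'b}-(M_{ab}-1)-(M_{a'b'}-1)\big).
\]
Here $(a,b')$ is uniform, while $(a,b)$ has probability $M_{ab}/n$.
It follows that
\[
 \Gamma:=\frac n4\E[(F'-F)^2\mid\tau']\leq8\Big(\frac{m^2}n(X+n)+X+X_3\Big)\leq16F+24m^2+8X_3.
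\]

Let $\psi(u)=\log\E e^{uF}$, and let $\E_u$ denote expectation under the law tilted by $e^{uF}$.
Exchangeability and $|e^x-e^y|\leq|x-y|(e^x+e^y)/2$ give
\[
 \psi'(u)=\E_uF\leq u\E_u\Gamma.
\]
The tilted law has relative entropy $u\psi'(u)-\psi(u)\leq u\psi'(u)$.
The variational formula for relative entropy and our first bound give $\E_uX_3\leq m^2(u\psi'(u)+C)$.
Therefore
\[
 \psi'(u)\leq Cum^2+(16u+8u^2m^2)\psi'(u).
\]
For small $c$ the last term can be absorbed on the left.
Integration finishes the proof.
\end{proof}

\subsection{Second moment}
Put $\lambda=nT\sigma^2=o(m)$.
Symmetry and $\tr J_\tau=k$ give $\E J_\tau=\beta I+(1-\beta)J_0$.
Write $\Delta=J_\tau-\E J_\tau$ and $\bar H=(1-\beta)I+\beta J_0$.
Then
\[
 H_\tau A^tH_\tau=\bar HA^t\bar H-(\Delta A^t\bar H+\bar HA^t\Delta)+\Delta A^t\Delta.
\]

Let $\Psi(G)$ consist of the entries above the diagonal of $(GA^t\bar H+\bar HA^tG^\top)_t$.
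Lemma~\ref{lem:norm}, applied to $[A^1\cdots A^T]$, shows that $\kappa\|\Psi\|^2\leq1/2$ with probability $1-o(1)$, where $\kappa=c/(nT)$.
On this event we can generate the entries of $Y$ as those of
\[
 \sigma(\bar HA^t\bar H)_t+\sqrt\kappa\,\Psi(G_1)+G_2/\sqrt2+Z.
\]
Here, given $(A,\tau)$, the arrays
\[
 G_1\sim\cN(-\sigma\Delta/\sqrt\kappa,I),\qquad G_2\sim\cN\big(\sqrt2\sigma(\Delta A^t\Delta)_t,I\big),\qquad Z\sim\cN(0,I/2-\kappa\Psi\Psi^\top)
\]
are independent.
The partition enters only through $G_1$ and $G_2$.

Let $\chi^2$ be the divergence of $(A,G_1,G_2)$ from the law in which both means are zero.
With $\Delta'$ defined from an independent partition $\tau'$, Gaussian integration gives
\begin{equation}\label{chi}
 1+\chi^2=\E\exp\Big(\frac{\sigma^2}\kappa\langle\Delta,\Delta'\rangle+2\sigma^2\sum_t\langle\Delta A^t\Delta,\Delta'A^t\Delta'\rangle\Big).
\end{equation}
Put $D=\Delta\Delta'$.
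Since $\tr(J_\tau J_{\tau'})=(X+n)/m^2$, we have $\tr D=F/m^2$.
The bounds $\|\Delta\|\leq1$ and $\|\Delta\|_F^2\leq k$ give $\|D\|\leq1$, $|\tr D|\leq k$, and $\|D\|_F^2\leq k$.

In an orthonormal basis of symmetric matrices, $A^t/\sqrt2$ is a vector of independent signs.
Each summand in \eqref{chi} is the quadratic form $\tr(A^tDA^tD^\top)$.
It has mean $(\tr D)^2+\tr(D^2)$, operator norm $O(1)$, and Frobenius norm $O(k)$.
For a sign vector $\varepsilon$, a symmetric matrix $S$, and $|s|\|S\|\leq c$, the Hanson--Wright bound \cite{RV} states that
\[
 \log\E e^{s\varepsilon^\top S\varepsilon}\leq s\tr S+Cs^2\|S\|_F^2.
\]
Averaging over $A$ thus contributes to the exponent in \eqref{chi} at most
\[
 2T\sigma^2\big((\tr D)^2+k\big)+CT\sigma^4k^2\leq\frac{2\lambda|F|}{m^3}+o(1).
\]
Since $|F|\leq F+2m^2$, we obtain $1+\chi^2\leq(1+o(1))\E e^{uF}$ for some $0\leq u=O(\lambda/m^2)=o(1/m)$.
Lemma~\ref{lem:overlap} gives $\chi^2=o(1)$.

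By data processing, $(A,Y)$ is within $o(1)$ of the law with means $\sigma\bar HA^t\bar H$ and identity covariance.
Finally,
\[
 \sigma^2\sum_t\E\|\bar HA^t\bar H-(1-\beta)^2A^t\|_F^2\leq C\lambda\beta^2=o(1).
\]
Pinsker's inequality completes the proof. \qed

\end{document}
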